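# Accrue: a Coordinate Selection Solver with Nearly Linear Cost at Any Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Working set solvers for $\ell_1$ regularized learning rest on the hope that extra precision can be obtained without repeatedly reading all features. With $n$ samples and $p\gg n$ features, however, the best general bounds have leading term $np\log(1/\varepsilon)$ or $n^2p$. We give a solver whose leading term is $O(np\log\Gamma\log^4p)$, where $\Gamma$ is the $\ell_1$ norm of a solution divided by its smallest nonzero coefficient. The accuracy $\varepsilon$ enters only an additive term $\mathrm{poly}(n,\log p,\log(1/\varepsilon))$, and no condition number or screening margin appears. For the LASSO with Gaussian noise, we prove that $\Gamma$ is polynomially bounded for every design. On integer data, the solver returns an exact solution, and the leading term of its bit complexity is nearly linear in the input size whenever $\Gamma$ is polynomial. The same holds for linear programs. In particular, discounted Markov decision processes with sufficiently many actions can be solved exactly in nearly linear time.

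## 1 Introduction

Let $X$ be an $n\times p$ design with columns $x_i$ and rows $x_{j\bullet}$, let $\mathbf y$ be the response, and let $f$ be a differentiable convex loss. We study

$$\min_\beta\ \sum_{j=1}^n f(x_{j\bullet}\beta,y_j)+\lambda\|\beta\|_1,\qquad \lambda>0. \tag{1}$$

The LASSO is the case $f(w,y)=\frac12(w-y)^2$. Some solution has at most $n$ nonzero entries, so for $p\gg n$ the main expense is selecting them. We ask whether selection can cost about as much as reading $X$ once, however much precision is requested. Three lines of work bear on this question.

### 1.1 Screening and Working Set Methods

Gap safe rules [12] discard a feature once the duality gap is small compared with that feature's dual slack. Blitz [8] and Celer [11] solve sub-problems on selected features and scan the others between solves.

Thunder, by Ren, Zhao and Li [14], attacks the cost of these scans. It samples when recruiting, and it divides the unselected features into two remaining sets that are visited at different rates. In its complexity bound, the final digits of precision are charged only to the optimal active set. However, the part of the bound containing $np$ also depends on a condition number, on the number of recruited features, and on the precision $\varepsilon_D$ at which the last inactive feature is screened. These quantities are not controlled for general designs, and near ties make $\varepsilon_D$ arbitrarily small.

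### 1.2 Sampling Methods

Clarkson's algorithm [4, 7] finds an exact solution with $O(n^2p)$ expected operations, plus solves of sub-problems with $O(n^2)$ features. This amounts to order $n$ full scans. On $L$-bit data, its dual vectors have entries of about $nL$ bits. The scans then cost $\tilde O(n^3pL)$ bit operations, or $\tilde O(n^\omega pL)$ with fast matrix multiplication.

To our knowledge, these are still the best leading terms for exact linear programming when $p\gg n$. The recent algorithms of [18, 19] are superlinear in $p$, and using them inside Clarkson's algorithm leaves its scans unchanged.

### 1.3 Interior Point Methods

Van den Brand et al. [3, 2] solve linear programs to accuracy $\varepsilon$ in time $\tilde O((np+n^{2.5})\log(W/\varepsilon))$, where $W$ bounds the data. Their bound charges the whole matrix for every digit. The standard guarantee for an exact answer needs $\log(1/\varepsilon)$ of order $nL$, which brings back the factor $n$.

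### 1.4 Contributions

Define the *dynamic range* of a nonzero vector $\beta$ as $\|\beta\|_1/\min_{\beta_i\ne0}|\beta_i|$, and that of the zero vector as $1$. Suppose that some solution has dynamic range at most $\Gamma\ge2$. We propose a solver, Accrue, with the leading terms below. Polylogarithmic factors are omitted.

| Method | Operations for accuracy $\varepsilon$ | Cost of an exact solution |
|---|---|---|
| Clarkson [4] | $n^2p$ | $n^\omega pL$ bit operations |
| Interior point [2] | $np\log(1/\varepsilon)$ | $n^2pL$ arithmetic operations |
| Accrue | $np\log\Gamma$ | $npL\min\{\log\Gamma,n\}$ bit operations |

- Theorem 1 proves the first bound for every differentiable convex loss and for linear programs.
- Theorem 2 proves the second bound for the LASSO and for linear programs. With no assumption on $\Gamma$, it still replaces $n^\omega$ by $n^2$.
- Theorem 3 shows that Gaussian noise makes $\Gamma$ polynomial for the LASSO on every design.

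The main idea is to screen with a *sum* of sub-problem dual vectors. For almost all features, the accumulated slack only increases, and a feature can be discarded once this slack exceeds $\Gamma$. Each such feature therefore passes through only $O(\log\Gamma)$ levels, however long the solver runs.

Several ingredients are borrowed. The screening inequality is a form of reduced cost fixing [6], and similar ratios govern the simplex analyses of [17, 9]. Moving toward the dual solution of a sub-problem is the step used by Blitz [8]. Tracking slacks with verified sketches over dyadic time intervals comes from [3], and the sketches themselves come from [1, 5]. Lemma 5 combines logarithmic and volumetric potentials, in the spirit of [16]. The sign test in Appendix-A adapts comparison by fingerprints [13].

## 2 Methodology

Let $a_1,\dots,a_m\in\mathbb R^d$, with $m,d\ge2$ and $\|a_i\|\le\alpha$. We call these vectors features. For a convex function $G:\mathbb R^d\to\mathbb R$, consider

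$$\min_{\beta\ge0}\ P(\beta)=G\Big(\sum_i\beta_ia_i\Big). \tag{2}$$

We allow two kinds of $G$.

**Differentiable objectives.** Problem (1) has this form with $d=n+1$, the $m=2p$ features $(\pm x_i,1)$, and $G(w,t)=\sum_jf(w_j,y_j)+\lambda t$.

**Linear programs.** For a solvable program $\min\{c^\top\beta:X\beta=b,\ \beta\ge0\}$, take $a_i=(x_i,c_i)$ and $G(w,t)=t+M\|w-b\|_1$. Here $M>\|\theta^*\|_\infty$ for some optimal dual vector $\theta^*$. Since
$$P(\beta)\ge b^\top\theta^*+(M-\|\theta^*\|_\infty)\|X\beta-b\|_1,$$
the minimizers of (2) are exactly those of the linear program.

We assume that every restriction of (2) to a subset of the features has a minimizer. This holds for linear programs and for losses bounded below. Fix a minimizer $\beta^*$ of (2) with dynamic range at most $\Gamma$, and write $P^*=P(\beta^*)$.

### 2.1 Screening with Accumulated Sub-problem Solutions

Let $\beta$ minimize (2) among vectors supported on $\mathcal W$, and put $w=\sum_i\beta_ia_i$. The optimality conditions give a *dual vector* $z$ with

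$$z\in\partial G(w),\qquad w^\top z=0,\qquad a_i^\top z\ge0\quad(i\in\mathcal W). \tag{3}$$

We write $\mathrm{Solve}(\mathcal W)$ for the following way to compute such a pair $(\beta,z)$.

**Clarkson's algorithm [4, 7].** *An LP-type problem of combinatorial dimension at most $d$ on $\mathcal W\subseteq[m]$ is solved in $O(d\log m)$ expected rounds. Each round solves a sub-problem on at most $6d^2$ elements and tests every element of $\mathcal W$ for violation.*

We call sub-problems of that size *small*. A violation test checks whether $a_i^\top z<0$. For linear programs, the result applies to the dual with lexicographic tie breaking. For differentiable $G$, adding feature $i$ lowers the optimal value exactly when $a_i^\top\nabla G(w)<0$. This gives the LP-type axioms, and Carathéodory's theorem bounds the dimension by $d$.

**Lemma 1** *Let the pairs $(\beta_k,z_k)$ solve arbitrary sub-problems, and let $t_k>0$. Put $u_i=1+a_i^\top\sum_kt_kz_k$. If $u_i\ge0$ on the support of $\beta^*$, then $u_i\le\Gamma$ on that support, and*
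$$\sum_kt_k\big(P(\beta_k)-P^*\big)\le\|\beta^*\|_1.$$

**Proof:** The subgradient inequality and (3) give $\sum_i\beta_i^*a_i^\top z_k\le P^*-P(\beta_k)$. Hence
$$\sum_i\beta_i^*u_i+\sum_kt_k\big(P(\beta_k)-P^*\big)\le\|\beta^*\|_1.$$
Every term on the left is nonnegative, which proves both claims. $\square$

The solver maintains $\zeta_k=\sum_{k'\le k}t_{k'}z_{k'}$. We call $u_i(k)=1+a_i^\top\zeta_k$ the *accumulated slack* of feature $i$.

**Feature Screening:** *Discard feature $i$ permanently when it is found to have $u_i(k)>\Gamma$.*

By Lemma 1, this rule is safe as long as all surviving features keep a nonnegative accumulated slack. Recruiting will guarantee this.

### 2.2 Feature Recruiting with a Reference Sample

For $0<\varepsilon\le1$, set
$$K=\lceil\log_2(2d/\varepsilon)\rceil,\quad N=d^9K^2,\quad T=64d^5K^2,\quad J=1+\lfloor\log_2T\rfloor,\quad \rho=\frac{\alpha^2\varepsilon^2}{32}.$$

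Draw $N^2$ feature indices independently and uniformly. They form the initial active set $\mathcal A$, which is included in every sub-problem. The first $N$ draws, counted with multiplicity, form the *reference sample* $\mathcal B$. Iteration $k$ uses the matrix

$$H_k=\rho I+\sum_{i\in\mathcal B}\frac{a_ia_i^\top}{u_i(k-1)^2}.$$

The step $v_k=t_kz_k$ is scaled so that

$$1/16<v_k^\top H_kv_k\le1/4. \tag{4}$$

Such a step can endanger feature $i$ only if $a_i^\top H_k^{-1}a_i$ is large compared with $u_i^2$. To find these features, we factor $H_k^{-1}$ and obtain vectors $h_1,\dots,h_d$ with

$$a^\top H_k^{-1}a\le\sum_l(a^\top h_l)^2\le4\,a^\top H_k^{-1}a\qquad\text{for all }a. \tag{5}$$

The next lemma will show that endangered features are rare. Put $D=\binom{d+2}2$ and $V=8(D+2)\ln(m+1)=O(d^2\log m)$.

**Lemma 2** *Draw $N'$ indices independently and uniformly. With probability at least $1-m^{-2}$, the following holds for every polynomial $\phi$ of degree at most two. If $\mathcal Q=\{i:\phi(a_i)>0\}$ contains $\nu$ of the draws, then $|\mathcal Q|\le(m/N')(2\nu+V)$.*

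**Proof:** These sets have VC dimension at most $D$, so there are at most $(m+1)^D$ of them. The claim is trivial when $\mathbb E\nu=N'|\mathcal Q|/m\le V$. Otherwise, the Chernoff bound gives $\Pr[\nu<\mathbb E\nu/2]\le e^{-V/8}$. A union bound completes the proof. $\square$

The lemma holds for all $\phi$ simultaneously, so $\phi$ may depend on the sample.

### 2.3 Multi-level Remaining Sets

Surviving features outside $\mathcal A$ are kept in remaining sets $\mathcal R^0,\dots,\mathcal R^{\lfloor\log_2\Gamma\rfloor}$. Membership in $\mathcal R^j$ records that $u_i$ is about $2^j$. The solver searches these sets through one operation:

$$\mathrm{Report}(v)=\bigcup_j\{i\in\mathcal R^j:|a_i^\top v|\ge2^j\}.$$

Its cost is governed by

$$\kappa(v)=\sum_j\sum_{i\in\mathcal R^j}\min\{1,\ 4^{-j}(a_i^\top v)^2\}.$$

Every reported feature contributes $1$ to $\kappa(v)$.

To implement Report, fix a balanced binary tree with leaves $[m]$, and identify each node with its set of leaves $I$. Draw independent uniform signs $\xi_{ie}$ for $i\le m$ and $e\le Q=\lceil128\ln m\rceil$. Store the sketches
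$$s_{j,I,e}=\sum_{i\in I\cap\mathcal R^j}\xi_{ie}a_i.$$
Initialization costs $O(md\log\Gamma\log m)$ operations, and moving one feature costs $O(d\log^2m)$.

Given $v$, a node *passes* at level $j$ if $|s_{j,I,e}^\top v|\ge2^j$ for at least $Q/4$ values of $e$. For each $j$, start at the root, examine the children of every passing node, and output the passing leaves.

**Lemma 3** *Fix $v$ and the remaining sets independently of the signs. Except with probability at most $m^{-4}$ per pair $(j,I)$, this search returns $\mathrm{Report}(v)$ using $O(\log\Gamma\log m+\kappa(v)\log^2m)$ inner products.*

**Proof:** Suppose that $I\cap\mathcal R^j$ contains a feature with $|a_i^\top v|\ge2^j$. Whatever the other signs are, at least one choice of $\xi_{ie}$ gives $|s_{j,I,e}^\top v|\ge2^j$. This event thus has probability at least $1/2$.

If instead $\sum_{i\in I\cap\mathcal R^j}(a_i^\top v)^2\le4^j/8$, the same event has probability at most $1/8$ by Chebyshev's inequality. By Hoeffding's inequality, a node of the first kind passes and a node of the second kind fails, each except with probability $e^{-Q/32}\le m^{-4}$.

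The test is exact at a leaf, so the output is correct. Each passing node contributes more than $1/8$ to $\kappa(v)$. Hence at most $8\kappa(v)$ pairs $(j,I)$ pass at each depth. $\square$

The complete solver is as follows.

---
**Input:** $a_1,\dots,a_m$, $G$, $\Gamma$, $\varepsilon$  
**Result:** $\beta$

If $m<N^2$ or $\log_2\Gamma>d$, return the solution found by $\mathrm{Solve}([m])$.

Draw $\mathcal A$ and $\mathcal B$. Set $\mathcal R^0\leftarrow[m]\setminus\mathcal A$ and $\zeta_0\leftarrow0$.

**for** $k=1,\dots,T$ **do**

1. Form $H_k$ and $h_1,\dots,h_d$.
2. *Recruiting.* Set $\mathcal E_k\leftarrow\bigcup_l\mathrm{Report}(d\,h_l)$. These features stay in their remaining sets.
3. Set $(\beta_k,z_k)\leftarrow\mathrm{Solve}(\mathcal A\cup\mathcal E_k)$. If $z_k=0$, return $\beta_k$, which is optimal.
4. Choose $t_k>0$ satisfying (4), and set $\zeta_k\leftarrow\zeta_{k-1}+t_kz_k$.
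5. *Tracking.* Set $\mathcal U\leftarrow\bigcup_{r\ge0:\,2^r\mid k}\mathrm{Report}\big(8J(\zeta_k-\zeta_{k-2^r})\big)$.
6. *Screening and reassignment.* For each $i\in\mathcal U$:
   - if $u_i(k)>\Gamma$, discard $i$;
   - if $u_i(k)<1$, move $i$ to $\mathcal A$;
   - otherwise, place $i$ in the set $\mathcal R^j$ with $2^j\le u_i(k)<2^{j+1}$.

**end**

Return the $\beta_k$ with the smallest objective value.

**Algorithm 1:** Accrue

---

## 3 Convergence Analysis

In Sections 3.1 and 3.2, the main loop runs and Report is assumed to be exact. The proof of Theorem 1 removes the latter assumption.

### 3.1 Safety and Number of Iterations

**Lemma 4** *After every iteration $k$:*

*a) each $i\in\mathcal R^j$ satisfies $\frac34\,2^j\le u_i(k)\le\frac94\,2^j$;*

*b) each surviving feature has $u_i(k)>0$;*

*c) no feature in the support of $\beta^*$ has been discarded.*

**Proof:** For a), let $k_0\le k$ be the last time $i$ was placed in a remaining set, with $k_0=0$ for initialization. Then $2^j\le u_i(k_0)<2^{j+1}$. The interval $(k_0,k]$ is a disjoint union of at most $2J$ dyadic intervals. Step 5 queried each of them without reporting $i$. Therefore
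$$|u_i(k)-u_i(k_0)|\le2J\cdot\frac{2^j}{8J}=\frac{2^j}4.$$

We prove b) and c) by induction. By (3), the accumulated slack of a feature in $\mathcal A\cup\mathcal E_k$ does not decrease in iteration $k$. Any other surviving feature lies in some $\mathcal R^j$ and has $|a_i^\top h_l|<2^j/d$ for all $l$. Then (5) gives $a_i^\top H_k^{-1}a_i\le4^j$, and (4) gives $|a_i^\top v_k|\le2^j/2$. By a) at time $k-1$, we get $u_i(k)\ge2^j/4$.

All features that survived iteration $k-1$ thus have positive accumulated slack at time $k$. They include the support of $\beta^*$. By Lemma 1, step 6 discards no member of that support. $\square$

**Lemma 5** *If all $T$ iterations run, then $\sum_{k\le T}\|v_k\|\ge1/(\alpha\varepsilon)$.*

**Proof:** Suppose otherwise. For $i\in\mathcal B$, put $\Delta_{ik}=a_i^\top v_k/u_i(k-1)$, so that $u_i(k)=(1+\Delta_{ik})u_i(k-1)$. By (3) and (4), $0\le\Delta_{ik}\le1/2$. We estimate three sums over $k\le T$ and $i\in\mathcal B$.

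First, $\rho\|v_k\|^2<1/32$. Hence (4) gives $\sum_i\Delta_{ik}^2>1/32$ for each $k$, and
$$\sum_{k,i}\Delta_{ik}^2>T/32=2d^5K^2. \tag{6}$$

Second, $u_i(T)\le1+1/\varepsilon$, and $\ln(1+\Delta)\ge\frac23\Delta$ on $[0,\frac12]$. Hence
$$\sum_{k,i}\Delta_{ik}\le\tfrac32N\ln(2/\varepsilon)\le\tfrac32NK. \tag{7}$$

Third, $H_{k+1}\preceq H_k$, so the eigenvalues of $H_k^{-1/2}H_{k+1}H_k^{-1/2}$ lie in $(0,1]$. Their product is at most the smallest of them. Using (4) and the inequality $1-(1+\Delta)^{-2}\ge\Delta$ on $[0,\frac12]$, we obtain
$$\frac{\det H_{k+1}}{\det H_k}\le\frac{v_k^\top H_{k+1}v_k}{v_k^\top H_kv_k}\le1-4\sum_i\Delta_{ik}^3.$$
Since $H_1\preceq(\rho+N\alpha^2)I$ and $H_{T+1}\succeq\rho I$, taking logarithms and summing gives
$$\sum_{k,i}\Delta_{ik}^3\le\frac d4\ln\Big(1+\frac{32N}{\varepsilon^2}\Big)\le\frac d4\big(9\ln(2d/\varepsilon)+2\ln K\big)\le2dK. \tag{8}$$

By Cauchy–Schwarz, (7) and (8) imply $\sum_{k,i}\Delta_{ik}^2\le\sqrt{3NdK^2}=\sqrt3\,d^5K^2$. This contradicts (6). $\square$

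**Remark 1** *The number of iterations grows like $\sqrt N$, whereas the number of features recruited per iteration will fall like $1/N$. A sufficiently large reference sample therefore makes the total cost of recruiting small. This is how the accuracy is moved into the additive term.*

### 3.2 Complexity Analysis for Feature Selection

**Lemma 6** *Suppose that the conclusion of Lemma 2 holds both for $\mathcal B$ and for all $N^2$ draws. Then:*

*a) $\sum_k|\mathcal A\cup\mathcal E_k|\le TN^2+O(m\log m/d)$;*

*b) the values of $\kappa$ over all calls in step 2 sum to $O(m\log m)$;*

*c) the values of $\kappa$ over all calls in step 5 sum to $O(m\log\Gamma\log^2m)$.*

**Proof:** Call feature $i$ *irregular* if $a_i^\top z_k<0$ for some $k$, and *regular* otherwise. Each $z_k$ is nonnegative on all $N^2$ draws. By Lemma 2, the number $m_0$ of irregular features is at most $TmV/N^2$. Consequently
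$$Tm_0=O(m\log m/d^6). \tag{9}$$
Only irregular features are moved to $\mathcal A$, so $|\mathcal A|\le N^2+m_0$ throughout.

*Recruiting.* Fix $k$. For each surviving feature, put $\omega_i=a_i^\top H_k^{-1}a_i/u_i(k-1)^2$. By (5) and Lemma 4a), every $i\in\mathcal R^j$ satisfies $4^{-j}(d\,a_i^\top h_l)^2\le21d^2\omega_i$. Thus $|\mathcal E_k|$ and each $\kappa(d\,h_l)$ are at most
$$\kappa^*=\sum_{i\text{ surviving}}\min\{1,21d^2\omega_i\}.$$
Apply Lemma 2 for $\mathcal B$ to the polynomial $21d^2a^\top H_k^{-1}a-\tau(1+a^\top\zeta_{k-1})^2$, and integrate over $\tau\in(0,1)$. Since $\sum_{i\in\mathcal B}\omega_i=\operatorname{tr}\big(H_k^{-1}(H_k-\rho I)\big)\le d$, this gives
$$\kappa^*\le\frac mN(42d^3+V).$$
As $T/N=64/d^4$, the values of $\kappa^*$ over all iterations sum to $O(m\log m/d)$. Together with (9), this proves a) and b).

*Tracking.* Step 5 makes at most $2T$ calls in total, so irregular features contribute at most $2Tm_0$.

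Let $i$ be regular, so that $u_i$ is nondecreasing. Suppose that $i\in\mathcal R^j$ when the interval $(k-2^r,k]$ is queried, and put $g=u_i(k)/u_i(k-2^r)\ge1$. Lemma 4a) gives $2^j\ge\frac49u_i(k-1)\ge\frac49u_i(k-2^r)$. The contribution of $i$ to this call is therefore at most
$$\min\{1,\ 18J(g-1)\}\le18J\min\{1,\log_2g\}.$$

Fix $r$, and sum over the intervals queried while $i$ is in a remaining set. At the end of each such interval except possibly the last, we have $u_i\le9\Gamma/4$. The logarithms telescope, so the sum is at most $18J\big(1+\log_2(9\Gamma/4)\big)$.

There are $J$ values of $r$, and $J=O(\log m)$ because $m\ge N^2$. Summing over $r$ and $i$ proves c). $\square$

### 3.3 Complexity of the Accrue Algorithm

Let $Z$ bound the norms of the dual vectors returned by Solve. For the LASSO, one may take $Z=\|\mathbf y\|+\lambda$, and $\|\beta^*\|_1\le\|\mathbf y\|^2/(2\lambda)$. In the next theorem, an operation is an arithmetic operation, comparison or square root.

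**Theorem 1** *Suppose that (2) has a minimizer $\beta^*$ with dynamic range at most $\Gamma$. With probability at least $0.9$, Algorithm 1 returns $\beta$ with*
$$P(\beta)-P^*\le\varepsilon\,\alpha Z\|\beta^*\|_1,$$
*using*
$$O\big(md\log\Gamma\log^4m+d^{25}K^6\log m\big)$$
*operations and $O(d^6K^2\log m)$ solves of sub-problems with at most $6d^2$ features. Here $K=\lceil\log_2(2d/\varepsilon)\rceil$.*

**Proof:** If the first line of the algorithm applies, the answer is exact. Its expected cost, $O(md^2\log m)$, is within the stated bound. Assume from now on that $m\ge N^2$ and $\log_2\Gamma\le d$.

Consider the ideal run in which Report is exact. This run does not use the signs $\xi_{ie}$, so its queries and remaining sets are independent of them. It involves at most $T(d+2)(d+1)\cdot2m\le m^2$ triples of a query, a level and a node. With probability at least $1-m^{-2}$, the conclusion of Lemma 3 holds for all of its queries. By induction, the actual run then coincides with the ideal run. The hypothesis of Lemma 6 fails with probability at most $2m^{-2}$.

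For accuracy, Lemma 5 gives $\sum_kt_k\ge1/(\alpha\varepsilon Z)$. By Lemma 4, we may apply Lemma 1, which yields
$$\min_kP(\beta_k)-P^*\le\frac{\|\beta^*\|_1}{\sum_kt_k}\le\varepsilon\,\alpha Z\|\beta^*\|_1.$$

For the cost, Lemmas 3 and 6 bound all searches and feature moves by $O(md\log\Gamma\log^4m)$ operations. By Lemma 6a), the expected cost of the calls to Solve is
$$O(d^2\log m)\cdot\big(TN^2+O(m\log m/d)\big)=O(d^{25}K^6\log m+md\log^2m).$$
They use $O(Td\log m)$ small solves in expectation. Forming and factoring the matrices $H_k$ costs $O(TNd^2)$. Markov's inequality completes the proof. $\square$

**Remark 2** *By (4), $\alpha\|v_k\|\le3/\varepsilon$. If the algorithm is run with $\Gamma=1+3T/\varepsilon$, it never discards a feature, and the proof needs no assumption on $\beta^*$. Taking the best of the available choices gives the leading term $md\log^4m\cdot\min\{\log\Gamma,\ \log(d/\varepsilon),\ d\}$.*

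At very high precision, the vectors $\zeta_k$ have long entries, so a count of operations could hide a large cost. The next theorem shows that this cost can be avoided. Here $\tilde O$ hides factors polylogarithmic in the input size.

**Theorem 2** *Consider a LASSO problem, or a solvable linear program $\min\{c^\top\beta:X\beta=b,\ \beta\ge0\}$. Let $X\in\mathbb Z^{n\times p}$ and $c$ have $L$-bit integer entries, and let the remaining data be rational of total length $L'$. Suppose we are given a bound $\Gamma$ on the dynamic range of some optimal solution, which is required to be basic in the case of a linear program. With probability at least $0.8$, an exact optimal solution is found in*
$$\tilde O\big(npL\min\{\log\Gamma,n\}\big)+\mathrm{poly}(n,L,L',\log p)$$
*bit operations. The bound with the factor $n$ needs no assumption on the solution. For the LASSO, $\Gamma$ need not be given.*

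The proof is in Appendix-A.

## 4 Applications

### 4.1 LASSO with Noise

A lower bound on the nonzero coefficients may look like a strong assumption. For the *fitted* coefficients, noise provides one on every design.

**Theorem 3** *Let $X$ be any real matrix with column norms at most $\alpha$. Let $\mathbf y\sim N(\mu,\sigma^2I)$, with $\mu$ arbitrary, and let $0<\delta<1$. With probability at least $1-\delta$, the LASSO has a solution whose nonzero coefficients all have magnitude at least*
$$\eta=\frac{\delta\sigma}{11n\alpha\sqrt{2\ln(4p/\delta)}}.$$
*Its dynamic range is therefore at most $\max\{1,\ \|\mathbf y\|^2/(2\lambda\eta)\}$.*

The proof is in Appendix-B. For fixed $\delta$, the leading term in Theorem 1 becomes
$$O\Big(np\,\log^4p\cdot\log\Big(2+\frac{np\,\alpha\|\mathbf y\|^2}{\lambda\sigma}\Big)\Big).$$
This holds at every accuracy, with arbitrary correlations between features and arbitrarily close ties.

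**Remark 3** *For integer $X$, Theorem 2 applies after rounding $\mathbf y$. The cells in Appendix-B are bounded by $(2p)^{O(n)}$ hyperplanes, so with probability $1-\delta$ the response is at distance at least $\delta\sigma(2p)^{-O(n)}$ from all of them. Within a cell, the coefficients are $2^{O(n(L+\log n))}$-Lipschitz in $\mathbf y$, by Cramer's rule. Rounding to $\mathrm{poly}(n,L,\log(2+p/(\delta\sigma)))$ binary places thus preserves the bound $\eta/2$. These extra digits affect only the additive term.*

### 4.2 Linear Programs and Markov Decision Processes

If a linear program has an integral basic optimum $\beta^*$, its dynamic range is at most $\max\{1,\|\beta^*\|_1\}$. Given a polynomial bound on that norm, Theorem 2 solves the program exactly with leading term $\tilde O(npL)$.

**Corollary 1** *Consider a Markov decision process with $n$ states, $p$ state–action pairs and discount factor $\gamma<1$, whose data are $L$-bit binary fractions. With probability at least $0.8$, an exactly optimal policy is found in*
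$$\tilde O\Big(npL\log\frac2{1-\gamma}\Big)+\mathrm{poly}(n,L,\log p)$$
*bit operations.*

**Proof:** Use the standard linear program for discounted occupation measures, with unit initial mass at every state. Its basic feasible solutions are the deterministic policies. Their nonzero entries are at least $1$ and sum to $n/(1-\gamma)$ [17]. Clear denominators and apply Theorem 2 with $\Gamma=2n/(1-\gamma)$. By complementary slackness, choosing in each state an action of positive optimal mass gives an optimal policy. $\square$

The nearly linear algorithm of [2, Theorem 1.3] returns an $\varepsilon$-optimal policy, and its leading term is multiplied by $\log(1/\varepsilon)$. Corollary 1 removes that factor.

## 5 Discussion

One could try to alternate an approximate solver with a screening rule. The difficulty is that no round is guaranteed to discard a constant fraction of the features, and each round reads all survivors. Accrue does not need such a guarantee. A feature whose accumulated slack stays constant contributes nothing to the tracking cost, even if it remains undecided until the end.

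The results have three limitations.

- When $\log\Gamma$ is of order $n$ or larger, we improve the bit complexity of exact solution but not Clarkson's count of $n^2p$ operations. Whether every linear program admits a nearly linear leading term remains open.
- The additive polynomial has high degree and has not been optimized. The improvement is asymptotic, for $p$ larger than a fixed polynomial in $n$ and the precision. We make no claim about practical speed.
- The leading term is measured against $np$, rather than the number of nonzero entries of $X$.

## 6 Conclusions

When the solution has polynomial dynamic range, the total cost of scanning features is that of polylogarithmically many passes over the data, at any precision. The condition holds for the LASSO with Gaussian noise on every design, when the problem's scales are polynomially related. It also holds for discounted Markov decision processes with a polynomial horizon. For these problems, the leading term of the cost of an exact solution is optimal up to logarithmic factors.

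## Appendix-A. Proof of Theorem 2

We first show how to find the sign of an inner product without reading the long vector in full.

**Lemma 7** *Let $z\in\mathbb Z^{d'}$ have entries of magnitude less than $2^E$, with $E\ge2$. Let $B\ge2$ be an integer, let $0<\delta<1$, and put $\ell=\log(BE/\delta)$. After randomized preprocessing in expected time $\mathrm{poly}(d',E,\ell)$, the following holds. For any fixed integer vector $s$ with $\|s\|_1\le B$, the sign of $s^\top z$ is found with error probability at most $\delta$, using $O(d'\log E)$ operations on $O(\ell)$-bit integers.*

**Proof:** For $0\le j\le E$, let $z^{(j)}$ be $z/2^j$ rounded entrywise toward zero, and put $\sigma_j=s^\top z^{(j)}$. Then $\sigma_0=s^\top z$, $\sigma_E=0$ and $|\sigma_j-2\sigma_{j+1}|\le B$.

If $|\sigma_{j+1}|>B$, then $\sigma_j$ has the same sign and $|\sigma_j|>B$. The indices with $|\sigma_j|\le B$ therefore form an interval $[j_0,E]$. If $j_0=0$, then $|\sigma_0|\le B$. Otherwise, $\sigma_{j_0-1}$ has the sign of $\sigma_0$ and magnitude at most $3B$. In both cases, one residue modulo any prime $q>6B$ determines the answer.

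During preprocessing, choose a prime $q$ uniformly from $[Y,2Y]$, where $Y$ is a sufficiently large fixed power of $BE/\delta$. Store $z^{(j)}\bmod q$ for all $j$. To answer a query, locate $j_0$ by binary search, testing whether $\sigma_j$ is congruent to an integer in $[-B,B]$.

A test errs only if $q$ divides a nonzero integer $\sigma_j-c$ with $|c|\le B$. There are at most $(E+1)(2B+1)$ such integers, and each has at most $E+1+\log_2B$ prime factors. Since $[Y,2Y]$ contains $\Omega(Y/\log Y)$ primes, the error probability is at most $\delta$. $\square$

**Proof of Theorem 2:** *Exactness.* Every sub-problem has a solution on at most $d$ features. Standard size bounds [15, 10] give an integer $K_0=\mathrm{poly}(n,L,L')$ with the following properties:

- distinct optimal values of sub-problems differ by at least $2^{-K_0}$;
- $Z\le2^{K_0}$ and $\|\beta^*\|_1\le2^{K_0}$;
- the dual vectors returned by Solve have polynomial length.

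Take $\alpha=d2^L$ and $\varepsilon=2^{-3K_0-1}/\alpha$. The error allowed by Theorem 1 is then less than $2^{-K_0}$. The output solves a sub-problem exactly, so it is optimal. Each small sub-problem is solved exactly in polynomial time [15, 10].

*Lengths of numbers.* Choose each $t_k$ to be a power of two. To obtain (5), compute a rational $LDL^\top$ factorization of $H_k^{-1}$, and round the square roots of its diagonal entries up to powers of two.

Since $\rho I\preceq H_k\preceq(\rho+N\alpha^2)I$, the exponent of $t_k$ is polynomially bounded. The length of $z_k$ does not depend on earlier iterations. Hence $\zeta_k$, $H_k$ and the vectors $h_l$ all have length $\mathrm{poly}(n,L,L')$.

*Work on features.* Apart from bookkeeping on $O(\log m)$-bit integers, the operations whose number grows with $m$ are of two kinds.

The first kind adds features or sketches. These are integer vectors with entries of $O(L+\log m)$ bits.

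The second kind compares $s^\top v$ with a threshold $c$, where $s$ is a feature or a sketch. This covers the violation tests, the node tests and step 6, which uses binary search over the levels. Only $\mathrm{poly}(n,L,L',\log p)$ different pairs $(v,c)$ occur. For each pair, clear denominators and apply Lemma 7 to the vectors $(s,-1)$ and $(v,c)$.

Each operation of either kind now costs $\tilde O(dL)$ bit operations, with $\delta$ an inverse polynomial in the input size. Preprocessing is absorbed by the additive term. As in Theorem 1, the run with exact comparisons is independent of the chosen primes. A union bound shows that the two runs coincide with probability at least $0.99$.

Outside the additive term, the main loop uses $O(m\log\Gamma\log^4m)$ such operations. A direct call to $\mathrm{Solve}([m])$ uses $O(md\log m)$ of them. This gives the two bounds in the minimum.

*Unknown $\Gamma$.* For the LASSO, try $\log_2\Gamma=1,2,4,\dots$, and stop each run at its time bound. By differentiability, its output is optimal exactly when its dual vector satisfies $a_i^\top z\ge0$ for every $i$. Lemma 7 checks this in $\tilde O(mdL)$ bit operations. The leading costs form a geometric series up to the first valid guess. $\square$

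## Appendix-B. Proof of Theorem 3

**Proof:** Let $\mathcal K=\{\theta:\|X^\top\theta\|_\infty\le\lambda\}$. The LASSO residual is the projection $\theta$ of $\mathbf y$ onto $\mathcal K$. If $\theta$ lies in the relative interior of a face $F$, then $\mathbf y-\theta$ lies in the normal cone of $F$. This cone is generated by the signed columns $\pm x_i$ whose constraints are tight on $F$. Any representation of $\mathbf y-\theta$ as a nonnegative combination of these generators gives a LASSO solution.

Fix a triangulation of each normal cone using its generators. This partitions $\mathbb R^n$ into finitely many cells
$$\Big\{\theta+\sum_{l=1}^sb_lw_l:\ \theta\in\operatorname{relint}F,\ b_1,\dots,b_s>0\Big\},$$
where $w_1,\dots,w_s$ are linearly independent signed columns and $s\le n$. The representation of a point in its cell is unique. The numbers $b_l$ are the magnitudes of the nonzero coefficients of a solution.

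Put $\tau=\sqrt{2\ln(4p/\delta)}\ge1$. The event $\|X^\top(\mathbf y-\mu)\|_\infty\le\sigma\alpha\tau$ fails with probability at most $2pe^{-\tau^2/2}=\delta/2$. For $l\le n$, let $\mathcal D_l$ be the set of responses in this event whose cell has $s\ge l$ and whose coefficient satisfies $b_l\le\eta$.

Let $r_0=\lceil10n/\delta\rceil$, so that $r_0\eta\le\sigma/(\alpha\tau)$. For $0\le r<r_0$, consider the map $\mathbf y\mapsto\mathbf y+r\eta w_l$ on $\mathcal D_l$. It is a translation on each cell, and it keeps every point in its cell. It is therefore injective and preserves volume. Its image has $b_l\in(r\eta,(r+1)\eta]$, so the $r_0$ images are disjoint.

Under each of these maps, the Gaussian density is multiplied by at least
$$\exp\Big(-\frac{r_0\eta\alpha\tau}{\sigma}-\frac{(r_0\eta\alpha)^2}{2\sigma^2}\Big)\ge e^{-3/2}.$$
It follows that $r_0e^{-3/2}\Pr[\mathcal D_l]\le1$. Summing over $l$ gives
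$$\sum_{l\le n}\Pr[\mathcal D_l]\le ne^{3/2}/r_0<\delta/2.$$
This proves the lower bound on the coefficients. Finally, comparing the objective with its value at zero gives $\lambda\|\beta^*\|_1\le\|\mathbf y\|^2/2$, which bounds the dynamic range. $\square$
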